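# Oscillation of marginal values in three-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler and Römisch proved a Lipschitz estimate for the optimal value of convex multistage stochastic programs. We ask how much more regular this value is along a line segment of data. Let $N(\varepsilon)$ count the disjoint intervals on which its slope changes by at least $\varepsilon$. We assume a convex Lipschitz objective, polytopes as decision sets, bounded data, a fixed filtration, a deterministic first stage and relatively complete recourse. We construct such a program with three stages, eight variables and one varying coefficient for which $N(\varepsilon)\ge\exp(c\log^2(1/\varepsilon))$ for small $\varepsilon$. Its marginal value has infinite $p$-variation for every $p$, and no two-stage program of this class has the same value function. We also prove the matching bound $N(\varepsilon)\le\exp(C\log^2(1/\varepsilon))$ for all three-stage programs of this class, whatever their distribution. The upper bound holds for any horizon if, among the technology matrices, only those multiplying the first two decisions are perturbed.

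**Keywords:** Multistage stochastic programs, stability, marginal values, technology matrix, lower bounds.

## 1. Introduction

In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken one after another as information accumulates along a filtration $\Sigma_1\subseteq\dots\subseteq\Sigma_T$. We study the model of Fiedler and Römisch [3], with trivial $\Sigma_1$:

$$\text{Minimize } E[f_0(x_1,\dots,x_T)] \text{ over } \Sigma_\tau\text{-measurable } x_\tau\in C_\tau\subseteq\mathbb R^{n_\tau}\tag{1.1}$$

$$\text{subject to } A_\tau x_\tau+\sum_{i<\tau}A_{\tau i}(\xi_\tau)x_i=h_\tau(\xi_\tau)\quad\text{a.s.},\quad \tau=2,\dots,T.\tag{1.2}$$

The matrices $A_\tau$ are fixed. The technology matrices $A_{\tau i}$ and the right-hand sides $h_\tau$ are affine functions of the data $\xi_\tau$. Our hypotheses (B1)–(B4) are listed in section 3 and form a special case of those in [3].

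Theorem 3.1 of [3] gives a Lipschitz estimate for the optimal value under perturbations of $\xi$. Let $\varphi(s)$ be the optimal value for the data $\xi^s=(1-s)\xi^0+s\xi^1$, $0\le s\le1$. Lipschitz continuity says that the marginal value $\varphi'$ is bounded. It does not say how often a marginal value must be recomputed as $s$ moves.

To measure this, write $\varphi[s,t]=(\varphi(s)-\varphi(t))/(s-t)$ and call $|\varphi[r,s]-\varphi[s,t]|$ the *bend* of a triple $r<s<t$. Let $N_\varphi(\varepsilon)$ be the supremum of the number of triples that have bend at least $\varepsilon$ and pairwise disjoint convex hulls. This is essentially the number of steps needed to approximate $\varphi'$ uniformly within $\varepsilon$ (remark 3.4).

For a general Lipschitz function, $N_\varphi(\varepsilon)$ can be infinite. If only right-hand sides move, then $\varphi$ is convex and $N_\varphi(\varepsilon)=O(1/\varepsilon)$. For two stages, a pigeonhole argument gives a polynomial bound. Our main result is that, under (B1)–(B4), the worst case for three stages is

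$$\log N_\varphi(\varepsilon)\asymp\log^2(1/\varepsilon)\qquad(\varepsilon\to0).$$

The lower bound (theorem 3.1) limits any improvement of the Lipschitz estimate for every $T\ge3$. The upper bound (theorem 3.2) shows that the example is extremal for $T=3$, up to the constant in the exponent. For general perturbations with $T\ge4$ we prove no upper bound.

Later stability theory allows the filtration to change [5, 11] and covers more general models [16]. Envelope theorems express marginal values through primal and dual solutions; see [8], and [4, 7, 14] for multistage models. With a fixed constraint matrix, the optimal values of linear and many quadratic programs are differences of convex functions [10]. With a moving matrix, a finite linear program has a piecewise rational value, whose irregularity is discussed in [2]. These works do not bound the number of oscillations independently of the number of scenarios. We know of no earlier result of that kind for three stages, in either direction.

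Several of our tools are borrowed. The saddle inequality is the one behind envelope theorems [8], and multipliers for nonanticipativity come from [12]. The entropy estimate in lemma 2.3 is a weighted form of a known bound on the variation of martingales [9]. Designing a convex objective around prescribed solutions is the idea of inverse parametric programming [1]. Our square-root embedding of the parameter set is in the spirit of Whitney's example [15].

Section 2 proves an oscillation bound for a random saddle inequality and shows that the Banach space setting of [3] alone yields no such bound. Section 3 contains the three-stage example, the matching upper bound and their consequences.

## 2. An oscillation bound for random saddle inequalities

In this section, $C$ denotes positive constants that depend only on the dimensions $n$ and $d$.

**PROPOSITION 2.1**

For each $s\in[0,1]$, let $x(s)\in\mathbb R^n$ be nonrandom, let $v(s)\in\mathbb R$ and $\lambda(s)\in\mathbb R^n$ be integrable with $E\lambda(s)=0$, and let $b(s),y(s)$ be random vectors in the Euclidean unit ball of $\mathbb R^d$. Assume that for all $s,t$,

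$$\Gamma(s,t):=v(s)-v(t)+\langle\lambda(t),x(s)-x(t)\rangle\ \ge\ (s-t)\langle b(t),y(s)\rangle\quad\text{a.s.}\tag{2.1}$$

Put $\varphi(s)=Ev(s)$. Then, for $0<\varepsilon\le1/2$:

(i) $N_\varphi(\varepsilon)\le\exp(C\log^2(1/\varepsilon))$;

(ii) $N_\varphi(\varepsilon)\le(C/\varepsilon)^{6d}$ if all $y(s)$ are nonrandom.

The proof uses two lemmas. Put $B(s,t)=\langle b(t),y(s)\rangle$, $\beta=EB$ and $e(s,t)=\Gamma(s,t)/(s-t)$ for $s\ne t$. Then $|B|\le1$, $Ee(s,t)=\varphi[s,t]$, and

$$e(s,t)\ge B(s,t)\ \text{ if } s>t,\qquad e(s,t)\le B(s,t)\ \text{ if } s<t.\tag{2.2}$$

Taking expectations gives

$$\beta(t,s)\le\varphi[s,t]\le\beta(s,t)\qquad(s<t).\tag{2.3}$$

Fix finitely many triples $s_i^1<s_i^2<s_i^3$ with bend at least $\varepsilon$ and disjoint hulls, numbered from left to right. A *type* is a pair $\rho=(\alpha,\alpha')\in\{1,2,3\}^2$. Write $B_\rho(i,k)=B(s_i^\alpha,s_k^{\alpha'})$, and define $\beta_\rho$ and $e_\rho$ in the same way.

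**LEMMA 2.2**

Let $S$ be a set of at least two indices. Suppose that each $\beta_\rho$ stays within $\theta$ of a constant $m_\rho$ on $S\times S$. Then $\varepsilon\le8\theta$, and $E|e_\rho(i,k)-B_\rho(i,k)|\le4\theta$ for distinct $i,k\in S$.

*Proof*

Points with superscripts $\alpha$ and $\alpha'$ occur in both orders, so (2.3) gives $|m_{\alpha\alpha'}-m_{\alpha'\alpha}|\le2\theta$. Let $\bar m_{\alpha\alpha'}$ be the mean of these two constants. For distinct points $s,t$ with these superscripts, both $\beta(s,t)$ and $\beta(t,s)$ lie within $2\theta$ of $\bar m_{\alpha\alpha'}$. By (2.3), so does $\varphi[s,t]$. Since $e(s,t)-B(s,t)$ has a fixed sign, the second assertion follows.

Take $i<k$ in $S$. The slope $\varphi[s_i^2,s_k^2]$ is a convex combination of $\varphi[s_i^2,s_k^1]$ and $\varphi[s_k^1,s_k^2]$. It is also a convex combination of $\varphi[s_i^2,s_i^3]$ and $\varphi[s_i^3,s_k^2]$. Hence $|\bar m_{12}-\bar m_{23}|\le4\theta$, and the bend of triple $i$ is at most $8\theta$. □

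Call an index set $S$ *$\eta$-flat* if, for every type $\rho$, there are random functions $a_\rho,c_\rho,w_\rho$ on $S$ with $|a_\rho|\le1$, $|c_\rho|\le2$, $0\le w_\rho\le6$ and

$$|B_\rho(i,k)-a_\rho(i)-c_\rho(k)|\le w_\rho(i)+w_\rho(k),\qquad Ew_\rho(i)\le\eta\qquad(i,k\in S).\tag{2.4}$$

The next lemma halves $\eta$ at a polynomial cost.

**LEMMA 2.3**

There is $\kappa=\kappa(n,d)$ with the following property. If $0<\eta\le1$ and $S$ is $\eta$-flat with $|S|\ge(2/\eta)^\kappa$, then $\varepsilon\le24\eta$, and $S$ has an $(\eta/2)$-flat subset with at least $(\eta/2)^\kappa|S|$ elements.

*Proof*

Let $\delta\in(0,1/2]$ be a constant, to be fixed in step 5. Constants $K$ may depend on $n,d,\delta$, while constants $C$ do not depend on $\delta$. All index sets below are nonrandom.

*Step 1: centring.* By pigeonholing, we keep a fraction at least $(\delta\eta/C)^{18}$ of $S$ on which each of the functions $Ea_\rho$ and $Ec_\rho$ varies by at most $\delta\eta$. Call this set $S_\emptyset$. For suitable constants $m_\rho$, we have on it

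$$|Ea_\rho(i)+Ec_\rho(k)-m_\rho|\le\delta\eta,$$

and hence $|\beta_\rho-m_\rho|\le3\eta$. Lemma 2.2 gives $\varepsilon\le24\eta$.

Define $B'_\rho$ and $e'_\rho$ by subtracting $a_\rho(i)+c_\rho(k)$ from $B_\rho(i,k)$ and $e_\rho(i,k)$. By lemma 2.2 and (2.4), for $i\ne k$,

$$E|e'_\rho(i,k)|\le14\eta,\qquad \big|Ee'_\rho(i,k)-\varphi[s_i^\alpha,s_k^{\alpha'}]+m_\rho\big|\le\delta\eta.\tag{2.5}$$

*Step 2: almost additive rectangles.* We claim that every $S'\subseteq S_\emptyset$ with $|S'|\ge K$ contains sets $U,V$ with the following properties. Each has at least $|S'|/K$ elements, and $U$ lies to the left of $V$. For each type and each of the rectangles $U\times V$ and $V\times U$, there are random functions $f,f',u,u'$ such that, on this rectangle,

$$|e'_\rho(i,k)-f(i)-f'(k)|\le u(i)+u'(k),\qquad Eu(i),\,Eu'(k)\le C\delta\eta.\tag{2.6}$$

Put $M=\lceil4/\delta\rceil$. Cut $S'$ into $M+2$ consecutive blocks of equal size, dropping a remainder. Distances and diameters of blocks refer to the points of their triples. If the two outer blocks are at distance $\ell$, some inner block has diameter at most $\ell/M$, and its distance from one of the outer blocks is at least $\ell/4$. Keep these two blocks. The diameter of the inner one is at most $\delta$ times the gap between them.

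Fix a type and one of the two rectangles formed by these blocks. Write $s=s_i^\alpha$ and $t=s_k^{\alpha'}$. Let $D$ be $s-t$ with the argument from the inner block replaced by a fixed point of that block. Then $D$ depends on only one of $i,k$, and $|D/(s-t)-1|\le\delta$. Thus $F=(s-t)e'_\rho/D$ satisfies

$$|e'_\rho-F|\le\delta|F|,\qquad E|F(i,k)|\le28\eta.$$

By the definition of $\Gamma$, the numerator $(s-t)e'_\rho(i,k)$ is a sum of two terms. One is linear in $(1,t)$, with random coefficients depending on $i$. The other is linear in $(1,s,x(s))$, with random coefficients depending on $k$. Therefore

$$F(i,k)=\langle G(i),Y(k)\rangle+\langle G'(k),Z(i)\rangle,$$

where $G,G'$ are random and $Y(k)\in\mathbb R^2$, $Z(i)\in\mathbb R^{n+2}$ are nonrandom.

Among the $Z(i)$, choose a basis $(Z(i_l))_l$ of their span with maximal absolute determinant. Cramer's rule gives $Z(i)=\sum_l\zeta_l(i)Z(i_l)$ with $|\zeta_l|\le1$. Similarly, $Y(k)=\sum_m\zeta'_m(k)Y(k_m)$ with $|\zeta'_m|\le1$. Checking the two terms of $F$ separately, we find

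$$F(i,k)=\sum_l\zeta_l(i)F(i_l,k)+\sum_m\zeta'_m(k)F(i,k_m)-\sum_{l,m}\zeta_l(i)\zeta'_m(k)F(i_l,k_m).\tag{2.7}$$

In particular, $|F(i,k)|$ is at most

$$Q(i,k):=\sum_l|F(i_l,k)|+\sum_m|F(i,k_m)|+2\sum_{l,m}|F(i_l,k_m)|.$$

Pass to subsets $U,V$ of the two blocks on which all coefficients $\zeta_l,\zeta'_m$, for all types and both rectangles, vary by at most $\delta$. This keeps a fraction at least $1/K$. Freezing the coefficients in (2.7) gives a function $f(i)+f'(k)$ within $\delta Q$ of $F$, and hence within $2\delta Q$ of $e'_\rho$. Now $Q$ is a function of $i$ plus a function of $k$, each with expectation at most $C\eta$. This proves (2.6).

*Step 3: a tree and a regular node.* Fix a type and an outcome $\omega$. The *colour* of a pair $(i,k)$ is the cube of the grid of mesh $\delta\eta$ that contains

$$\big(y(s_i^\alpha),\ a_\rho(i),\ b(s_k^{\alpha'}),\ c_\rho(k),\ w_\rho(i)+w_\rho(k)\big).$$

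There are at most $H=(C/(\delta\eta))^{2d+3}$ colours. For a colour $\chi$, let $W(\chi)\le13$ be the supremum of the last coordinate on its cube. Put

$$L=\lceil\delta^{-2}\log(H/(\delta\eta))\rceil\le K\log(2/\eta).$$

Apply step 2 recursively to obtain a binary tree of sets $S_\nu$, indexed by binary words of length at most $L$. Here $S_{\nu0}$ and $S_{\nu1}$ are the sets $U$ and $V$ found in $S_\nu$. Let $\mu_\nu$ be the law of an index $i$ drawn by choosing a uniform leaf below $\nu$ and then a uniform element of that leaf.

On each leaf, choose permutations $\sigma^+$ and $\sigma^-$ that maximize and minimize the mean of $B_\rho(i,\sigma i)$, breaking ties in a fixed order. They depend on $\rho$ and $\omega$. Let $\Delta_\rho\ge0$ be the difference of the two means on that leaf. It is unchanged if $B_\rho$ is replaced by $B'_\rho$.

Let $\pi_\nu^\pm$ be the law of $(i,\sigma^\pm i)$ for $i\sim\mu_\nu$. Both of its marginals equal $\mu_\nu$. Define

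$$R^\pm_{\nu,\rho}=\sum_\chi W(\chi)\,|\pi^\pm_{\nu0}(\chi)-\pi^\pm_{\nu1}(\chi)|.$$

Let $\operatorname{av}$ denote the average over a uniform depth in $\{0,\dots,L-1\}$ and a uniform node of that depth. Fix a sign and a colour, and put $p_\nu=\pi_\nu^\pm(\chi)$. Then $p_\nu=(p_{\nu0}+p_{\nu1})/2$, and

$$\tfrac12\big(p_{\nu0}\log p_{\nu0}+p_{\nu1}\log p_{\nu1}\big)-p_\nu\log p_\nu\ \ge\ \frac{(p_{\nu0}-p_{\nu1})^2}{8p_\nu},$$

with both sides read as zero if $p_\nu=0$. Averaged over each depth and summed, the left side telescopes to at most $p_\emptyset\log(1/p_\emptyset)$. The Cauchy–Schwarz inequality gives

$$\operatorname{av}|p_{\nu0}-p_{\nu1}|\le p_\emptyset\sqrt{8\log(1/p_\emptyset)/L}.$$

If $p_\emptyset\ge\delta\eta/H$, this is at most $3\delta p_\emptyset$. Otherwise we use the trivial bound $2p_\emptyset\le2\delta\eta/H$. By (2.4), $E\sum_\chi W(\chi)\pi^\pm_\emptyset(\chi)\le3\eta$. Hence $\operatorname{av}ER^\pm_{\nu,\rho}\le35\delta\eta$, and some inner node $\nu$ satisfies

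$$\sum_\rho E\big(R^+_{\nu,\rho}+R^-_{\nu,\rho}\big)\le C\delta\eta.\tag{2.8}$$

*Step 4: moving the extremal assignments across the gap.* Fix this node, a type and $\omega$. Couple $(i,k)\sim\pi^+_{\nu0}$ with $(i',k')\sim\pi^+_{\nu1}$ so that both have colour $\chi$ with probability $\min\{\pi^+_{\nu0}(\chi),\pi^+_{\nu1}(\chi)\}$, for each $\chi$.

If the colours agree, then $|B'_\rho(i,k)-B'_\rho(i',k)|\le C\delta\eta$. If the colours are $\chi\ne\chi'$, then (2.4) bounds this difference by $2W(\chi)+W(\chi')$. The second case contributes at most $2R^+_{\nu,\rho}$ to the mean.

Since $i'$ lies to the right of $k$, (2.2) gives $B'_\rho(i',k)\le e'_\rho(i',k)$. The pair $(i',k)$ has marginals $\mu_{\nu1}$ and $\mu_{\nu0}$. By (2.6), replacing its law by the product of these marginals changes the mean of $e'_\rho$ by at most $2\int u\,d\mu_{\nu1}+2\int u'\,d\mu_{\nu0}$. Taking expectations over $\omega$, we obtain

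$$E\!\int B'_\rho\,d\pi^+_{\nu0}\le\int Ee'_\rho\,d(\mu_{\nu1}\otimes\mu_{\nu0})+2ER^+_{\nu,\rho}+C\delta\eta.$$

Repeat the argument for $\pi^-$, this time using the pair $(i,k')$. The other half of (2.2) gives

$$E\!\int B'_\rho\,d\pi^-_{\nu0}\ge\int Ee'_\rho\,d(\mu_{\nu0}\otimes\mu_{\nu1})-2ER^-_{\nu,\rho}-C\delta\eta.$$

Subtract, insert (2.5) and sum over all types. The constants $m_\rho$ cancel. The slopes cancel as well, because $\varphi[s,t]=\varphi[t,s]$ and the sum contains both $(\alpha,\alpha')$ and $(\alpha',\alpha)$. By (2.8), some leaf $\Lambda$ below $\nu0$ therefore satisfies

$$\sum_\rho E\Delta_\rho\le C\delta\eta.\tag{2.9}$$

*Step 5: new flatness functions.* Fix a type and $\omega$. Linear programming duality for the assignment problem on $\Lambda$ gives functions with

$$a(i)+c(k)\le B_\rho(i,k)\le a^*(i)+c^*(k),$$

such that $w=a^*+c^*-a-c$ has mean $\Delta_\rho$. They can be chosen measurably in $\omega$ by taking the first optimal basis in a fixed order.

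To normalize them, move a constant between $a$ and $c$ so that $\max c=0$. Replace $a(i)$ by $\min_k(B_\rho(i,k)-c(k))$, and then $c(k)$ by $\min_i(B_\rho(i,k)-a(i))$. This preserves feasibility and optimality and gives $|a|\le1$, $|c|\le2$. Treat $a^*,c^*$ symmetrically. Then $0\le w\le6$. Since $a^*(k)+c^*(i)\ge a(k)+c(i)$,

$$0\le B_\rho(i,k)-a(i)-c(k)\le a^*(i)+c^*(k)-a(i)-c(k)\le w(i)+w(k).$$

By (2.9) and Markov's inequality, at least half of the indices in $\Lambda$ satisfy $Ew(i)\le C\delta\eta$ for all types. Fix $\delta$ so that $C\delta\le1/2$. These indices form an $(\eta/2)$-flat set with at least $\frac12(\delta\eta/C)^{18}K^{-L}|S|$ elements.

Since $L\le K\log(2/\eta)$, we can choose $\kappa$ so that the factor in front of $|S|$ is at least $(\eta/2)^\kappa$. The assumption on $|S|$ then gives $|S_\emptyset|\ge2K^L$, so all sets used above are large enough. □

*Proof of proposition 2.1*

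(i) The whole index set is $1$-flat, with $a_\rho=c_\rho=0$ and $w_\rho=1$. Let $J$ be the least integer with $24\cdot2^{-J}<\varepsilon$. If there were at least $\prod_{j=0}^J2^{\kappa(j+1)}$ triples, we could apply lemma 2.3 successively with $\eta=1,\frac12,\dots,2^{-J}$. The last application would give $\varepsilon\le24\cdot2^{-J}$, a contradiction. Hence $N_\varphi(\varepsilon)\le2^{\kappa(J+1)(J+2)/2}$.

(ii) Here $\beta(s,t)=\langle Eb(t),y(s)\rangle$. Among more than $(C/\varepsilon)^{6d}$ triples, there are two whose vectors $Eb$ and $y$ agree within $\varepsilon/20$ at corresponding points. Lemma 2.2 with $\theta=\varepsilon/10$ gives a contradiction. □

The stability theorem in [3] is deduced from a result on linearly constrained convex programs in reflexive Banach spaces [3, corollary 2.2 and remark 2.3]. In that setting there is no bound on $N_\varphi$.

**EXAMPLE 2.4**

For $i\ge1$, put $c_i=2^{-i}$, $r_i=4^{-i-1}$ and $I_i=[c_i-r_i,c_i+r_i]$. Let $\varphi(s)=\sum_i(r_i-|s-c_i|)_+$. In $\ell^2\times\ell^2$, minimize

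$$f(x,w)=\max\Big\{0,\ \sup_i\sup_{t\in I_i}\big(\varphi(t)+w_i-tx_i\big)\Big\}\quad\text{subject to } w=sx,\ \|x\|\le2.$$

The objective is convex and Lipschitz. The feasible sets are bounded and Hausdorff–Lipschitz in $s$.

Every feasible point has $f\ge\varphi(s)$: take $t=s$ if $s$ lies in some $I_i$. Conversely, let $x_i=\operatorname{sign}(c_i-s)\min\{1,r_i/|s-c_i|\}$. With at most one exception, $|s-c_i|\ge c_i/4$ and so $|x_i|\le2^{-i}$. Thus $\|x\|\le2$. For $t\in I_i$ we have

$$\varphi(t)+(s-t)x_i\le r_i+(s-c_i)x_i\le\varphi(s).$$

So the optimal value is $\varphi(s)$, and $N_\varphi(2)=\infty$.

## 3. Marginal values of multistage stochastic programs

We return to (1.1)–(1.2), with a fixed filtration, trivial $\Sigma_1$ and the segment $\xi^s$. We assume:

(B1) Each $C_\tau$ is a nonempty convex polytope.

(B2) $f_0$ is convex and Lipschitz on $C_1\times\dots\times C_T$.

(B3) $\xi^0$ and $\xi^1$ are adapted and essentially bounded.

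(B4) For $\xi\in\{\xi^0,\xi^1\}$ and $\tau\ge2$, almost surely $h_\tau(\xi_\tau)-\sum_{i<\tau}A_{\tau i}(\xi_\tau)z_i\in A_\tau(C_\tau)$ for all $z_i\in C_i$.

Condition (B4) is relatively complete recourse, and by convexity it holds along the whole segment. With $L_\infty$ norms on the data, these conditions imply (A1)–(A4) of [3] and the boundedness of all level sets.

**THEOREM 3.1**

There is a three-stage program satisfying (B1)–(B4), with $(n_1,n_2,n_3)=(4,3,1)$ and countably many scenarios, in which $s$ enters only as one nonrandom entry of $A_{32}$, and for which

$$N_\varphi\big(10^{-4j}/15\big)\ge2^{j(j+1)/2-2}\qquad(j\ge2).\tag{3.1}$$

In particular, $N_\varphi(\varepsilon)\ge\exp(c\log^2(1/\varepsilon))$ for some $c>0$ and all small $\varepsilon$.

*Proof*

Each scenario will compare one block of digits of $s$ with a fixed word, ignoring all earlier digits. Thus $2^j$ scenarios serve about $2^{j^2/2}$ parameter intervals. The first-stage decision compensates for the comparisons that point the wrong way.

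*Step 1: a Cantor set.* Divide the positions $k=1,2,\dots$ into consecutive levels, so that level $j$ has $j$ positions and ends at $k_j=j(j+1)/2$. Let $j(k)$ be the level of $k$. For digits $\sigma_k\in\{0,1\}$, put

$$s=\sum_k\sigma_k16^{-k},\qquad\gamma_1(s)=\sum_k\sigma_k4^{-k},\qquad\gamma_2(s)=\sum_k\sigma_k4^{-k}10^{-j(k)}.$$

Let $\mathcal K$ be the set of these $s$, and let

$$z(s)=\big(\gamma_1(s),\gamma_1(s)^2,\gamma_2(s),\gamma_2(s)^2\big)\in[0,1]^4.$$

Suppose that two points of $\mathcal K$ first differ at position $k$. Their distance then lies in $16^{-k}[\frac{14}{15},\frac{16}{15}]$. The distances between their images under $\gamma_1$ and $\gamma_2$ lie in $4^{-k}[\frac23,\frac43]$ and $4^{-k}10^{-j(k)}[\frac23,\frac43]$, respectively.

*Step 2: affine functions.* For $t\in\mathcal K$, obtain $t^{(j)}$ by setting all digits after level $j$ to zero. Write $g_1=\gamma_1(t^{(j)})$ and $g_2=\gamma_2(t^{(j)})$, and define on $\mathbb R^4$

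$$\ell_{j,t}(z)=\tfrac12\big(z_2-2g_1z_1+g_1^2\big)-\tfrac{100^j}{16}\big(z_4-2g_2z_3+g_2^2\big).$$

At $z=z(s)$, the brackets equal $(\gamma_1(s)-g_1)^2$ and $(\gamma_2(s)-g_2)^2$. So if $s$ and $t^{(j)}$ first differ at a position $k$ of level $l$, then

$$16^k\ell_{j,t}(z(s))=a-100^{j-l}a'\quad\text{with}\quad\tfrac29\le a\le\tfrac89,\quad\tfrac1{36}\le a'\le\tfrac19.\tag{3.2}$$

Put $q_j(s)=\ell_{j,s}(z(s))$. Since $s$ and $s^{(j)}$ agree up to position $k_j$, (3.2) gives

$$0\le q_j(s)\le16^{-k_j}/18.\tag{3.3}$$

Now let $s,t\in\mathcal K$ first differ at a position $k$ of level $l$. For $j<l$ we have $t^{(j)}=s^{(j)}$, and for $j\ge l$ we apply (3.2). This gives

$$\begin{aligned}
&\ell_{j,t}(z(s))=q_j(s)&&(j<l),\\
&16^{-k}/9\le\ell_{j,t}(z(s))\le|s-t|&&(j=l),\\
&-100^{j-l}16^{-k}/9\le\ell_{j,t}(z(s))\le-|s-t|&&(j>l).
\end{aligned}\tag{3.4}$$

Put $\varepsilon_j=10^{-4j}$. By (3.3) and (3.4),

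$$\sum_j\varepsilon_j\big(\ell_{j,t}(z(s))-q_j(s)\big)\ge\varepsilon_l16^{-k}\Big(\frac1{18}-\frac18\sum_{i\ge1}100^{-i}\Big)\ge\frac{\varepsilon_l16^{-k}}{20}.\tag{3.5}$$

Define on $\mathcal K$

$$\varphi_0(s)=\frac1{32}\sum_k(-1)^k\sigma_k\,\varepsilon_{j(k)}16^{-k}.$$

For $s,t$ as above, $|\varphi_0(s)-\varphi_0(t)|\le\varepsilon_l16^{-k}/30$. The function

$$G_0(z)=\sup_{t\in\mathcal K}\Big(\varphi_0(t)-\sum_j\varepsilon_j\ell_{j,t}(z)\Big)$$

is convex and Lipschitz, since the coefficients of $\ell_{j,t}$ are $O(100^j)$. By (3.5), the supremum at $z=z(s)$ is attained at $t=s$:

$$G_0(z(s))=\varphi_0(s)-\sum_j\varepsilon_jq_j(s).\tag{3.6}$$

*Step 3: the program.* The scenarios are the integers $m\ge2$. The binary expansion of $m$ is a leading one followed by a word $u_m$ of length $j_m\ge1$. Give $m$ the probability $4^{-j_m}$; these probabilities sum to one. Let $\mathcal K_m$ consist of those $t\in\mathcal K$ whose digits in level $j_m$ form the word $u_m$. Put

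$$G_m(z,y,w)=\max\Big\{0,\ \sup_{t\in\mathcal K_m}\big(\ell_{j_m,t}(z)+w-ty\big)\Big\}.$$

The stages are as follows.

1. Choose $z\in[0,1]^4$.
2. Observe $\xi_2=(1/m,1/m^2)$, and choose $(\theta_1,\theta_2,y)\in[0,1]^2\times[-1,1]$ subject to $(\theta_1,\theta_2)=\xi_2$.
3. Choose $w\in[-1,1]$ subject to $w=\xi_3y$, where $\xi_3=s$.

The objective is

$$f_0=G_0(z)+\sup_{m\ge2}\Big(4^{j_m}\varepsilon_{j_m}G_m(z,y,w)-16\big(\theta_2-2\theta_1/m+1/m^2\big)\Big).$$

On the given boxes, $0\le G_m\le100^{j_m}$, and $G_m$ is convex with Lipschitz constant $O(100^{j_m})$. Since $4^j\varepsilon_j100^j=25^{-j}$, the function $f_0$ is convex and Lipschitz. The other conditions in (B1)–(B4) are immediate.

In scenario $m'$, the term of the supremum with index $m\ne m'$ is nonpositive, because

$$16(1/m-1/m')^2\ge16\big(m(m+1)\big)^{-2}\ge16^{-j_m}\ge25^{-j_m}.$$

The term with index $m'$ is nonnegative. So if $y_m$ denotes the choice of $y$ in scenario $m$, the expected cost is

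$$G_0(z)+\sum_{m\ge2}\varepsilon_{j_m}G_m(z,y_m,sy_m).\tag{3.7}$$

*Step 4: $\varphi=\varphi_0$ on $\mathcal K$.* Let $s\in\mathcal K$. For each $j$, exactly one $m$ with $j_m=j$ has $s\in\mathcal K_m$. For this $m$, the choice $t=s$ gives $G_m\ge\ell_{j,s}(z)$. The other $G_m$ are nonnegative. Taking $t=s$ in $G_0$ as well shows that (3.7) is always at least $\varphi_0(s)$.

For the converse, choose $z=z(s)$. Let $y_m$ be $1$, $0$ or $-1$ according as $u_m$ is lexicographically greater than, equal to or less than the word of $s$ in level $j=j_m$. For $t\in\mathcal K_m$, we bound $\ell_{j,t}(z(s))+(s-t)y_m$ using (3.4).

- If $s$ and $t$ agree through level $j$, then $y_m=0$ and the expression equals $q_j(s)$.
- If they first differ in level $j$, then $(s-t)y_m=-|s-t|$ and the expression is nonpositive.
- If they first differ before level $j$, then $\ell_{j,t}(z(s))\le-|s-t|$ and the expression is again nonpositive.

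The first case occurs only if $s\in\mathcal K_m$. Since $q_j(s)\ge0$, we get $G_m=q_j(s)$ if $s\in\mathcal K_m$, and $G_m=0$ otherwise. By (3.6), the cost (3.7) equals $\varphi_0(s)$.

*Step 5: counting.* Let $j\ge2$ and $k=k_j$, so that positions $k-1$ and $k$ both belong to level $j$. For each of the $2^{k-2}$ points $r\in\mathcal K$ whose digits vanish after position $k-2$, consider

$$r<r'=r+16^{-k}<r''=r+16^{-k+1}.$$

These triples lie in $\mathcal K$ and have disjoint hulls. By step 4,

$$\varphi[r,r']=(-1)^k\varepsilon_j/32=-\varphi[r,r''].$$

Hence $\varphi[r',r'']=-\frac{17}{15}\varphi[r,r']$, and each triple has bend $\varepsilon_j/15$. This proves (3.1). The last assertion follows because $N_\varphi$ is nonincreasing. □

Say that a segment has *depth at most $q$* if $A_{\tau i}(\xi^0_\tau)=A_{\tau i}(\xi^1_\tau)$ a.s. whenever $i>q$. This places no restriction on the right-hand sides. Every segment of a $T$-stage program has depth at most $T-1$.

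**THEOREM 3.2**

Assume (B1)–(B4). There are constants $C$, depending only on $n_1,n_2$, and $R>0$, depending only on the deterministic ingredients of (1.1)–(1.2) and a bound for $\xi^0,\xi^1$, such that for $0<\varepsilon\le R/2$:

(i) if the depth is at most two, in particular if $T=3$, then $N_\varphi(\varepsilon)\le\exp(C\log^2(R/\varepsilon))$;

(ii) if the depth is at most one, in particular if $T=2$, then $N_\varphi(\varepsilon)\le(CR/\varepsilon)^{6(n_1+1)}$.

*Proof*

We derive (2.1). Let $\mathcal X$ be the set of processes with $x_\tau\in C_\tau$ such that $x_\tau$ is $\Sigma_\tau$-measurable for $\tau\ge2$, while $x_1$ need only be $\Sigma_2$-measurable. This set is convex and weakly compact in $L_2$. Let $r(x,s)$ be the vector of residuals of (1.2) for the data $\xi^s$. It is affine in $x$ and in $s$ separately.

Given $x\in\mathcal X$, we construct a feasible process $\hat x$. Put $\hat x_1=Ex_1$. For $\tau\ge2$, project $x_\tau$ onto the set of points in $C_\tau$ that satisfy (1.2) given $\hat x_1,\dots,\hat x_{\tau-1}$. This set is nonempty by (B4).

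Hoffman's theorem [6] provides constants $L_\tau$ with

$$\operatorname{dist}\big(z,\{z'\in C_\tau:A_\tau z'=g\}\big)\le L_\tau|A_\tau z-g|\qquad(z\in C_\tau,\ g\in A_\tau(C_\tau)).$$

By induction on $\tau$, using (B2) and (B3), there is a constant $M$ independent of $x$ and $s$ such that

$$f_0(\hat x)\le f_0(x)+M\big(|r(x,s)|+|x_1-Ex_1|\big)\quad\text{a.s.}$$

Consequently,

$$\varphi(s)=\min_{x\in\mathcal X}\ \max_{|\pi|,|\nu|\le M}E\big[f_0(x)+\langle\pi,r(x,s)\rangle+\langle\nu-E\nu,x_1\rangle\big],\tag{3.8}$$

where $\pi$ and $\nu$ are random vectors. Both sets in (3.8) are convex and weakly compact in $L_2$. The function is convex and weakly lower semicontinuous in $x$, and affine and weakly continuous in $(\pi,\nu)$.

By the minimax theorem [13], there are multipliers $(\pi_s,\nu_s)$ for which the minimum over $\mathcal X$ of the expectation in (3.8) equals $\varphi(s)$. An optimal solution $x^s$ of (1.1)–(1.2) exists by weak compactness, and it attains this minimum.

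For any event $A\in\Sigma_2$, the process equal to $x^s$ on $A$ and to $x^t$ elsewhere belongs to $\mathcal X$. Comparing it with $x^t$ at the parameter $t$ yields

$$E\big[f_0(x^s)-f_0(x^t)+\langle\pi_t,r(x^s,t)\rangle+\langle\nu_t-E\nu_t,x^s_1-x^t_1\rangle\ \big|\ \Sigma_2\big]\ge0.$$

Suppose the depth is at most two. Since $r(x^s,s)=0$, we have $r(x^s,t)=(t-s)Py(s)$. Here $P$ is a bounded random matrix independent of $s,t$, and $y(s)=(1,x^s_1,x^s_2)$ is $\Sigma_2$-measurable. Thus (2.1) holds with

$$x(s)=x_1^s,\quad v(s)=E[f_0(x^s)\mid\Sigma_2],\quad\lambda(t)=E[\nu_t\mid\Sigma_2]-E\nu_t,\quad b(t)=E[P^{\top}\pi_t\mid\Sigma_2].$$

Let $R$ be the product of positive uniform bounds for $|b|$ and $|y|$. After rescaling, proposition 2.1(i) applies to $\varphi/R$ and gives (i). If the depth is at most one, we may take the nonrandom vector $y(s)=(1,x^s_1)$, and proposition 2.1(ii) gives (ii). □

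**COROLLARY 3.3**

Let $\varphi$ be the value function of theorem 3.1. Every function equal to $\varphi'$ almost everywhere has infinite $p$-variation for all $1\le p<\infty$, and $\varphi$ is not a difference of convex functions. Moreover, $\varphi$ is not the value function of any two-stage program satisfying (B1)–(B4), in any dimension.

*Proof*

The hull of a triple with bend at least $\varepsilon$ contains two points at which the given version of $\varphi'$ differs by at least $\varepsilon$. Half of the triples in step 5 of theorem 3.1 lie in $[1/16,1/15]$. The $p$th power of the $p$-variation on that interval is therefore at least $2^{k_j-3}(\varepsilon_j/15)^p$, which tends to infinity with $j$.

A difference of convex functions has a derivative of bounded variation on compact subintervals of $(0,1)$, so $\varphi$ is not of this form. The last assertion follows from theorem 3.2(ii). □

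*Remark 3.4*

Theorems 3.1 and 3.2 determine the worst-case size of a table of marginal values, up to the constant in the exponent. Suppose $N=N_\varphi(\varepsilon)$ is finite. A family of compact intervals with at most $N$ pairwise disjoint members can be pierced by $N$ points. Hence there are $N$ points whose complementary intervals contain no triple of bend at least $\varepsilon$.

On each complementary interval, slopes over disjoint subintervals differ by less than $2\varepsilon$. So $\varphi'$ lies, almost everywhere, within $\varepsilon$ of a step function with at most $N+1$ pieces. Conversely, a step function within $\varepsilon/3$ of $\varphi'$ must jump in the hull of every such triple, and so needs at least $N+1$ pieces.

*Remark 3.5*

In theorem 3.1, the filtration generated by the data is the same for all $s$. The oscillations therefore cannot be removed by adding a filtration distance as in [5], or by passing to the nested distance of [11].

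Two questions remain open. The example uses a nonlinear convex objective, as [3] permits, and we do not know whether a linear objective can produce superpolynomial growth. We also do not know whether theorem 3.2(i) holds for depth three or more. There the proof breaks down, because the right-hand side of (2.1) no longer factors through a space of fixed finite dimension.
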